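\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\K}{{\sf K}}
\newcommand{\E}{{\sf E}}
\newcommand{\clL}{\mathcal{L}}

\title{\LARGE\bf A Short Consistency Proof for the Probabilistic Data Association-Feedback Particle Filter with Smooth Positive Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the consistency theorem of Yang, Huang and Mehta: the particle density of the probabilistic data association-feedback particle filter (PDA-FPF) equals the solution of a modified Kushner-Stratonovich equation. One use of the product rule shows that the two densities obey the same equation. The original proof presupposes that this equation has only one solution. We obtain that fact from It\^o's formula for the geometric mean of two solutions. The densities are assumed to be positive classical solutions satisfying a first-moment condition on the observation function, and the signal is assumed not to explode. No growth bound on the coefficients is needed.
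\end{abstract}

\section{INTRODUCTION}

A tracker operating in clutter receives several measurements and does not know which of them came from the target. Probabilistic data association deals with this by giving each measurement a weight~\cite{BDH}. Yang, Huang and Mehta~\cite{YHM} combined such weights with the feedback particle filter (FPF) of~\cite{YMM}. Their main theorem says that the particle density $p$ equals the solution $p^*$ of a modified Kushner-Stratonovich (K-S) equation. A proof has two parts:
\begin{enumerate}
\item[(i)] \emph{Matching:} $p$ solves the equation for $p^*$.
\item[(ii)] \emph{Uniqueness:} two solutions with the same initial condition agree.
\end{enumerate}

In~\cite{YHM}, part (i) is done by computing the flux of the control drift, differentiating it, and substituting the result in the forward equation. The gain equation is used at each of these three stages. The calculation is extended to several dimensions in~\cite{YM}. For the ordinary FPF, the shortest argument known to us applies the weak gain equation to two test functions, $f$ and $\K\cdot\nabla f$~\cite[App.~A]{TWMR}; see also~\cite[App.~B]{Ertel}. Another approach uses Stratonovich calculus and a second Poisson equation~\cite{PRS}.

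Part (ii) is left implicit in~\cite{YHM}. For the ordinary K-S equation it is the harder part. It is usually proved through the filtered martingale problem~\cite{KO}, or by passing to the linear Zakai equation and solving a dual backward equation~\cite{BC,XXY}. These methods reach measure-valued solutions, which are not considered here. However, they do not apply directly to the modified equation, which in general neither describes the posterior nor becomes linear under the usual change of normalization (Remarks~\ref{rem:zakai} and~\ref{rem:post}).

In this paper, each part is reduced to one pointwise identity. For (i), the unwanted terms of the forward equation contain the gain equation as a factor, so there is no flux to evaluate or differentiate. This replaces the entire consistency calculation of~\cite{YHM}. For (ii), It\^o's formula for $\sqrt{pp^*}$ shows that the Hellinger affinity $\int\sqrt{pp^*}\ud x$ cannot fall below its initial value $1$. No Zakai equation, backward equation or Gronwall estimate is used, and no theorem of filtering theory is invoked.

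Both steps have precedents. The cancellation in (i) is the one behind the earlier proofs, and our factorization is the adjoint form of the test-function argument in~\cite{TWMR}. Step (ii) adapts the observation that the fidelity between two quantum filters is a submartingale~\cite{Rouchon,AMR}. It is also related to uniqueness proofs for Fokker-Planck equations that work with the ratio of two solutions~\cite[Ch.~9]{BKRS}. We are not aware of an earlier use of the affinity for the present problem.

Sec.~\ref{sec:main} describes the filter and states the theorem, in the scalar setting of~\cite{YHM}. Sec.~\ref{sec:ext} treats two extensions. The proofs are collected in the Appendix.

\section{Consistency under Data Association Uncertainty}
\label{sec:main}

\subsection{Model and Notation}

The target state and the $M$ measurements satisfy
\begin{align}
\ud X_t&=a(X_t)\ud t+\sigma_B\ud B_t,\label{eq:signal}\\
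\ud Z^m_t&=1_{[A_t=m]}h(X_t)\ud t+\sigma_W\ud W^m_t.\label{eq:obs}
\end{align}
The ingredients are as follows:
\begin{enumerate}
\item[(i)] The functions $a,h$ are $C^1$, $\sigma_B\ge0$ and $\sigma_W>0$. Solutions of~\eqref{eq:signal} do not explode, whatever the starting point.
\item[(ii)] The association $A_t\in\{0,\dots,M\}$ is a symmetric Markov chain with uniform initial law, independent of $X$.
\item[(iii)] $B,W^1,\dots,W^M$ are independent standard Wiener processes, independent of $(X_0,A)$.
\item[(iv)] The weights $\beta^1_t,\dots,\beta^M_t\in[0,1]$ are predictable for the filtration of $Z$. In~\cite{YHM} they are the association probabilities, but the theorem holds for any such weights.
\end{enumerate}

Replacing $Z$, $h$ and the gain $\K$ below by $Z/\sigma_W$, $h/\sigma_W$ and $\sigma_W\K$, we may take $\sigma_W=1$. A prime denotes $\partial/\partial x$. The generator of~\eqref{eq:signal} is $\clL$, with adjoint $\clL^\dagger\rho=-(a\rho)'+\frac12\sigma_B^2\rho''$. Set
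\[
b_t=\sum_{m=1}^M\beta_t^m,\qquad q_t=\sum_{m=1}^M(\beta^m_t)^2\le b_t.
\]
Given a density $p(x,t)$, write
\[
\hat h_t=\int hp\ud x,\qquad
\ud Y_t=\sum_{m=1}^M\beta_t^m(\ud Z^m_t-\hat h_t\ud t),
\]
so that $(\ud Y)^2=q\ud t$. The same quantities formed from $p^*$ are denoted by $\hat h^*$ and $Y^*$.

\subsection{The Filter and the Consistency Theorem}

In this notation, a particle of the PDA-FPF of~\cite{YHM} obeys
\[
\ud X^i_t=a\ud t+\sigma_B\ud B^i_t+\K\ud Y+\frac q2\,\K(\K'-h+\hat h)\ud t,
\]
with all functions evaluated at $X^i_t$. Its Kolmogorov forward equation is
\begin{align}
\ud p={}&\clL^\dagger p\ud t-(p\K)'\ud Y\nonumber\\
&+\frac q2\Big[(p\K^2)'-p\K(\K'-h+\hat h)\Big]'\ud t.\label{eq:fwd}
\end{align}
The gain solves the boundary value problem
\begin{equation}
-\Big(\frac{(p\K)'}{p}\Big)'=h',\qquad \lim_{x\to\pm\infty}p\K=0,\label{eq:bvp}
\end{equation}
whose boundary conditions are those of~\cite{YMM}. The modified K-S equation is
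\begin{equation}
\ud p^*=\clL^\dagger p^*\ud t+(h-\hat h^*)p^*\ud Y^*.\label{eq:ks}
\end{equation}

Solutions are adapted, and satisfy their equations in the It\^o sense for each $x$ and for $t>0$. The following conditions on a solution $\rho$ are meant almost surely:
\begin{enumerate}
\item[(A1)] For $t>0$, $\rho(\cdot,t)$ is a positive $C^2$ probability density with $\int|h|\rho\ud x<\infty$.
\item[(A2)] $\rho,\rho',\rho''$ are continuous on $\mathbb R\times(0,\infty)$, $\rho(\cdot,t)\to\rho(\cdot,0)$ in $L^1$ as $t\downarrow0$, and $\int_0^T(\int|h|\rho\ud x)^2\ud t<\infty$ for all $T$.
\end{enumerate}
No solution class is specified in~\cite{YHM}. Condition (A1) is the standing assumption of the FPF theory~\cite[Assumption~A1]{YMM}, together with the existence of $\hat h$. Condition (A2) fixes the meaning of a classical solution and is used only for uniqueness.

The result below is Theorem~1 of~\cite{YHM}, where $t\ge0$ is misprinted as $t\le0$. It is proved in Appendices~\ref{ap:proof} and~\ref{ap:int}.

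\begin{theorem}\label{thm}
Let $p$ solve~\eqref{eq:fwd} with the gain~\eqref{eq:bvp}, let $p^*$ solve~\eqref{eq:ks}, and let both satisfy (A1).
\begin{enumerate}
\item[(i)] The density $p$ solves the modified K-S equation.
\item[(ii)] If both also satisfy (A2) and $p(\cdot,0)=p^*(\cdot,0)$, then almost surely $p(\cdot,t)=p^*(\cdot,t)$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:zakai}
The usual change of normalization is $\rho=\Lambda p^*$ with $\ud\Lambda=\Lambda\hat h^*(\ud Y^*+q\hat h^*\ud t)$. It gives
\[
\ud\rho=\clL^\dagger\rho\ud t+h\rho\Big(\sum_m\beta^m\ud Z^m-(b-q)\hat h^*\ud t\Big).
\]
The coefficient $b-q$ of the nonlinear term vanishes only when every weight is $0$ or $1$.
\end{remark}

\begin{remark}\label{rem:post}
As in Theorem~1 of~\cite{YHM}, the density $p^*$ is \emph{defined} by~\eqref{eq:ks}. That paper asserts separately that~\eqref{eq:ks} governs the exact posterior of $X_t$. This assertion is not used here, and Appendix~\ref{ap:post} shows that it fails in general.
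\end{remark}

\subsection{Example: Linear Case}

Let $a(x)=\alpha x$ and $h(x)=\gamma x$, with a Gaussian initial density. Then~\eqref{eq:fwd} and~\eqref{eq:bvp} are solved by $\K=\gamma\Sigma_t$ and the Gaussian density whose mean and variance obey
\[
\ud\mu=\alpha\mu\ud t+\gamma\Sigma\ud Y,\qquad
\dot\Sigma=2\alpha\Sigma+\sigma_B^2-q\gamma^2\Sigma^2.
\]
Both are continuous and $\Sigma_t>0$, so (A1) and (A2) hold. By Theorem~\ref{thm}, this Gaussian is the only solution of~\eqref{eq:ks} in that class with the given initial density.

\section{Multiple Targets and Multivariable Models}
\label{sec:ext}

\subsection{Multiple Targets}

The proof uses~\eqref{eq:obs} only through the fact that $Z^m-W^m$ has an adapted, locally square integrable time derivative. This remains true in the two-target model of~\cite[Sec.~III]{YHM}. Theorem~\ref{thm} therefore applies to each target of the joint filter.

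\subsection{Multivariable Models}

In~\cite{YM}, the state lies in $\mathbb R^d$, the noises have identity covariance, and the columns of the gain solve $\nabla\cdot(p\K_j)+(h_j-\hat h_j)p=0$. Under non-explosion, (A1) and (A2), the same proof applies with three changes. In~\eqref{eq:factor}, use
\[
\nabla\cdot(p\K_j\K_j^T)-p(\K_j\cdot\nabla)\K_j=\K_j\,\nabla\cdot(p\K_j)
\]
for each column. From~\eqref{eq:r} onward, read products of vectors as inner products. In Appendix~\ref{ap:int}, replace $(-n,n)$ by a ball and use Green's formula.

\appendix

\subsection{Proof of Theorem~\ref{thm}}
\label{ap:proof}

\noindent{\bf Matching.} By~\eqref{eq:bvp}, $(p\K)'/p+h$ does not depend on $x$. Its integral against $p$ is $\hat h$, by the boundary conditions. Hence $(p\K)'+(h-\hat h)p=0$. By the product rule, \eqref{eq:fwd} is
\begin{align}
\ud p={}&\clL^\dagger p\ud t-(p\K)'\ud Y\nonumber\\
&+\frac q2\Big[\K\big\{(p\K)'+(h-\hat h)p\big\}\Big]'\ud t.\label{eq:factor}
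\end{align}
The expression in braces is zero, so $\ud p=\clL^\dagger p\ud t+(h-\hat h)p\ud Y$. This proves (i).

\smallskip
\noindent{\bf Evolution of the geometric mean.} Put
\begin{gather*}
r=\sqrt{pp^*},\qquad \bar Y=\tfrac12(Y+Y^*),\\
\bar h=\tfrac12(\hat h+\hat h^*),\qquad \delta=\tfrac12(\hat h-\hat h^*).
\end{gather*}
It\^o's formula at a fixed $x$ reads
\[
\frac{\ud r}{r}=\frac12\Big(\frac{\ud p}{p}+\frac{\ud p^*}{p^*}\Big)-\frac18\Big(\frac{\ud p}{p}-\frac{\ud p^*}{p^*}\Big)^2.
\]
The last term is $-\frac q2\delta^2\ud t$. The observation terms of $\ud p/p$ and $\ud p^*/p^*$ are $(h-\bar h\mp\delta)(\ud\bar Y\mp b\delta\ud t)$, and their mean is $(h-\bar h)\ud\bar Y+b\delta^2\ud t$. Finally, $\clL^\dagger\rho/\rho$ is affine in $\log\rho$ except for the term $\frac12\sigma_B^2(\rho'/\rho)^2$. Therefore
\begin{align}
\ud r={}&\clL^\dagger r\ud t+(h-\bar h)r\ud\bar Y\nonumber\\
&+r\Big[\Big(b-\frac q2\Big)\delta^2+\frac{\sigma_B^2}{8}\Big(\frac{p'}{p}-\frac{{p^*}'}{p^*}\Big)^2\Big]\ud t.\label{eq:r}
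\end{align}
The second line is nonnegative because $q\le b$. Drop it and integrate in $x$. The term $\clL^\dagger r$ removes no mass, because the signal does not explode (Appendix~\ref{ap:int} gives the details). The result is
\begin{equation}
\int r(x,t)\ud x\ \ge\ 1+N_t,\qquad N_t:=\int_0^t g_s\ud\bar Y_s,\label{eq:mass}
\end{equation}
where $g=\int(h-\bar h)r\ud x$.

\smallskip
\noindent{\bf Uniqueness.} Since $p$ and $p^*$ have mass one, \eqref{eq:mass} says that, almost surely for each $t$,
\begin{equation}
0\le\frac12\int\big(\sqrt p-\sqrt{p^*}\big)^2\ud x\le-N_t.\label{eq:hell}
\end{equation}
It remains to show that $N=0$. Write $\ud\bar Y=\sum_m\beta^m(\ud W^m+\theta^m\ud t)$, where $\theta^m_t=1_{[A_t=m]}h(X_t)-\bar h_t$ is locally square integrable in $t$ by (A2). Let $\Gamma>0$ solve $\ud\Gamma=-\Gamma\sum_m\theta^m\ud W^m$ with $\Gamma_0=1$. The product rule gives
\[
\ud(\Gamma N)=N\ud\Gamma+\Gamma g\sum_m\beta^m\ud W^m.
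\]
Thus $-\Gamma N$ is a nonnegative local martingale starting from $0$, and so it vanishes. By~\eqref{eq:hell}, $p=p^*$ almost surely at every rational $t>0$, and by continuity at all $t$. This proves (ii).\hfill$\blacksquare$

\subsection{Derivation of~\eqref{eq:mass}}
\label{ap:int}

\noindent{\bf Cutoff functions.} To allow an arbitrary non-explosive drift, we use the functions familiar from Khasminskii's test~\cite{Kh}. Let $\tau_n$ be the exit time of the signal from $(-n,n)$, and put $\chi_n(x)=1-\E_x[e^{-\tau_n}]$. Then $0\le\chi_n\le1$, $\chi_n=0$ outside $(-n,n)$, and $\chi_n\to1$ pointwise. We claim that every nonnegative integrable $r\in C^2$ satisfies
\begin{equation}
\int\chi_n\clL^\dagger r\ud x\ge-\int(1-\chi_n)r\ud x.\label{eq:cut}
\end{equation}

If $\sigma_B>0$, then on $[-n,n]$ the function $\chi_n$ is the $C^2$ solution of $\clL\chi_n=\chi_n-1$ with zero boundary values. Integration by parts gives
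\[
\int\chi_n\clL^\dagger r\ud x=\int_{-n}^n(\chi_n-1)r\ud x-\frac{\sigma_B^2}{2}\big[\chi_n'r\big]_{-n}^{n}.
\]
Since $\chi_n'(n)\le0\le\chi_n'(-n)$, the claim follows.

If $\sigma_B=0$, let $\phi_\epsilon$ be the flow of $a$. From $\tau_n\circ\phi_\epsilon\ge\tau_n-\epsilon$ we get $\chi_n\circ\phi_\epsilon-\chi_n\ge-(e^\epsilon-1)(1-\chi_n)$. Integrate against $r$ and change variables. For small $\epsilon>0$ this gives
\[
\int\chi_n\big[(r\circ\phi_{-\epsilon})\phi_{-\epsilon}'-r\big]\ud x\ge-(e^\epsilon-1)\int(1-\chi_n)r\ud x.
\]
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ yields~\eqref{eq:cut}.

\smallskip
\noindent{\bf Passage to the limit.} We use two standard facts about predictable integrands and a semimartingale $S$~\cite[Ch.~IV, Thms.~65 and~32]{Protter}:
\begin{enumerate}
\item[(a)] Integration of $\Phi(x,t)$ over a bounded $x$-interval commutes with integration against $S$, provided $(\int\Phi^2\ud x)^{1/2}$ is $S$-integrable.
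\item[(b)] If integrands converge pointwise and are dominated by an $S$-integrable process, their integrals converge in probability.
\end{enumerate}
Let $G=\int|h|(p+p^*)\ud x$. By (A2), both $G$ and the drift of $\bar Y$ are locally square integrable in time, so $G$ is $\bar Y$-integrable. Also $|\bar h|\le G/2$, and $r\le\frac12(p+p^*)$ gives
\[
\int r\ud x\le1,\qquad\int|h-\bar h|\,r\ud x\le G.
\]

Fix $0<s<t$. Multiply~\eqref{eq:r} by $\chi_n$ and integrate over $[-n,n]\times[s,t]$, where $h$ and $r$ are pathwise bounded. By (a) and~\eqref{eq:cut},
\begin{align*}
\Big[\int\chi_nr\ud x\Big]_s^t\ge{}&-\int_s^t\!\!\int(1-\chi_n)r\ud x\ud u\\
&+\int_s^t\Big(\int\chi_n(h-\bar h)r\ud x\Big)\ud\bar Y_u.
\end{align*}
Let $n\to\infty$. Dominated convergence and (b) give $[\int r\ud x]_s^t\ge N_t-N_s$. As $s\downarrow0$, we have $N_s\to0$. Moreover $\int r(x,s)\ud x\to1$, because $|r-p|\le|p^*-p|$ and the two densities have the same $L^1$ limit. This is~\eqref{eq:mass}.

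\subsection{Comparison of~\eqref{eq:ks} with the Exact Posterior}
\label{ap:post}

This appendix supports Remark~\ref{rem:post} and is not part of the proof. Take $a=0$, a positive initial density, and a nonzero $h\ge0$ in $C_c^2$. Let $\beta^m_t$ be the conditional probability of $[A_t=m]$ given the observations, and let $v_t$ be the conditional variance of $h(X_t)$.

Suppose that the posterior solved~\eqref{eq:ks}. Integrate the equation against $h$, take expectations, and subtract Dynkin's formula for $\E[h(X_t)]$. What remains is
\begin{align*}
0&=\E\int_0^tv_s\sum_m\beta_s^m\big(1_{[A_s=m]}h(X_s)-\hat h^*_s\big)\ud s\\
&=-\E\int_0^tv_s\,h(X_s)\sum_m\beta^m_s1_{[A_s\ne m]}\ud s,
\end{align*}
where the second equality is the tower property. Since $h$ is bounded, Bayes' formula shows that the posterior law of $(X_s,A_s)$ is equivalent to its prior law. Hence $v_s>0$ and $\beta_s^m>0$ almost surely. The event $[h(X_s)>0,\ A_s=0]$ has positive probability, so the last expression is strictly negative for $t>0$. This is a contradiction.

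\end{document}
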